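# Geometric Hybrid Dynamical Systems in Euclidean Space: Dimension versus Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Embedding a hybrid inclusion from an $n$-manifold into Euclidean space can require $2n$ states. We study how far this number drops when the embedding is replaced by a proper output map that reproduces the solutions exactly, on the same hybrid time domains. Under the geometric hybrid basic conditions, $n+1$ states suffice with a smooth output map, and every compact manifold carries a system that needs $n+1$. With a continuous output map, three states suffice for every $n$, and two do not always suffice if $n\ge3$. More generally, $d\ge3$ states suffice with a locally $\alpha$-Hölder output map whenever $\alpha<\min\{1,(d-1)/n\}$. This threshold is optimal among models with a single-valued flow map. For $n\ge 3$ and $\alpha<1$, set-valued flow maps improve on the resulting worst-case count by at most one state.

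## I. Introduction

We ask how many Euclidean states are needed to reproduce a hybrid system that evolves on a manifold. Jirwankar, Ochoa, and Sanfelice [1] extended the theory of hybrid inclusions [2] to $C^1$-manifolds so that such systems can be analyzed without an embedding. One measurable advantage of their framework is dimension: it uses $n$ states where an embedding may need $2n$. An embedding, however, is only one way to obtain a Euclidean system. This paper measures the advantage over all exact Euclidean models, in the sense of Definition 3.1.

### A. On Embeddings and Redundant Coordinates

The rotation group needs five coordinates to be embedded, yet four quaternion coordinates describe its motions [3]. The saving comes from giving up injectivity. Quaternions rely on a covering space, so they have no direct counterpart on a simply connected manifold.

Switching between charts also avoids an embedding, but it inserts jumps. It therefore changes hybrid time, on which the attractivity notions and Lyapunov conditions of [1] depend. We allow several Euclidean states to represent one point of the manifold, but we allow no added jumps.

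### B. Existing Euclidean Representations

Our notion of model is a functional bisimulation [4]. Symbolic abstractions give approximate bisimulations of control systems [5]. Teng, Liu, and Sreenath [6] represent hybrid systems by continuous vector fields through Whitney-type embeddings, which increase the dimension.

Maps from small spaces onto large ones are classical in topology. The Anderson–Wilson theorem gives a light open map from the Menger curve onto any nondegenerate Peano continuum [7]. Berestovskiĭ and Plaut [8] lift the rectifiable paths of any length space to an $\mathbb R$-tree. These results do not provide a Euclidean differential inclusion whose projected solutions obey prescribed velocity constraints.

### C. Contributions

All systems below satisfy the geometric hybrid basic conditions of [1]. We prove the following results.

1. Every system on an $n$-manifold has a model in $\mathbb R^{n+1}$ with a smooth output map (Theorem 4.1). On each compact manifold, some system has no smaller model with a $C^1$ output map (Theorem 6.2(a)).
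2. For $d\ge3$ and $0<\alpha<\min\{1,(d-1)/n\}$, every system has a model in $\mathbb R^d$ with a locally $\alpha$-Hölder output map and a single-valued flow map (Theorem 5.1).
3. This threshold cannot be raised for single-valued flow maps. Arbitrary flow maps can require $d\ge1+\alpha(n-1)$. For $n\ge3$, some systems have no planar model at all (Theorem 6.2(b)–(d)).

*Relation with previous work:* We take the systems and stability notions from [1]. The smooth construction uses hysteresis, as in hybrid attitude control [9], but carries out each switch by flowing. The Hölder construction uses the storage of symbols in the digits of a three-dimensional flow [10] and self-similar rearrangements of digits [11], [12]. To our knowledge, the dimension bounds obtained from these ideas are new.

*Organization:* Section II fixes notation, and Section III defines Euclidean models. Sections IV and V construct the smooth and Hölder models. Section VI proves the lower bounds. Two auxiliary lemmas are proved in the appendices.

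## II. Preliminaries

### A. Notation

We write $\mathbb B$ for the closed Euclidean unit ball and $\operatorname{co}$ for the convex hull. A continuous map is *proper* if preimages of compact sets are compact. A map on a closed set $X\subset\mathbb R^d$ is called $C^1$, or smooth, if it has an extension of that class to a neighborhood of $X$. A locally $\alpha$-Hölder map multiplies Hausdorff dimension by at most $1/\alpha$.

### B. Differential geometry

Throughout, $\mathcal M$ is a nonempty, Hausdorff, second-countable $C^1$-manifold of dimension $n\ge1$ without boundary. It may be disconnected or noncompact.

We fix a compatible smooth structure and regard $\mathcal M$ as a closed submanifold of $\mathbb R^{2n+1}$ [13, Ch. 2]. This embedding is only a tool for the proofs. Whether a map into $\mathcal M$ is $C^1$ or locally Hölder does not depend on it. A *disc* is a smoothly embedded closed ball.

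### C. Geometric hybrid systems

A *system* $\mathcal H=(C,F,D,G,\mathcal M)$ is a hybrid inclusion
$$\dot x\in F(x),\quad x\in C,\qquad\qquad x^+\in G(x),\quad x\in D,$$
that satisfies the geometric hybrid basic conditions [1, Def. 3.4]:

- the sets $C$ and $D$ are closed;
- the maps $F|_C$ and $G|_D$ have closed graphs and nonempty values, and are locally bounded;
- the set $F(x)\subset\mathrm T_x\mathcal M$ is convex for each $x\in C$.

A solution is a hybrid arc $\phi(t,j)$ that starts in $C\cup D$. On intervals of flow, it is locally absolutely continuous, stays in $C$, and satisfies the differential inclusion almost everywhere. It jumps from $D$ according to $G$.

It is convenient to extend $F|_C$ to $\mathcal M$. Let $\Pi(x)$ be the set of points of $C$ nearest to $x$, and let $\mathrm{pr}_x$ be the orthogonal projection onto $\mathrm T_x\mathcal M$. Define
$$\widehat F(x):=\mathrm{pr}_x\big(\operatorname{co}F(\Pi(x))\big),\tag{1}$$
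with $\widehat F:=\{0\}$ if $C=\varnothing$. This map agrees with $F$ on $C$. It is locally bounded, with a closed graph and nonempty convex values, and is therefore upper semicontinuous. We fix a continuous function $\mu:\mathcal M\to[1,\infty)$ such that $\widehat F(x)\subset\mu(x)\mathbb B$.

## III. Euclidean Models

**Definition 3.1 (Model).** A *$d$-dimensional model* of $\mathcal H$ consists of a system $\widetilde{\mathcal H}=(\widetilde C,\widetilde F,\widetilde D,\widetilde G,\mathbb R^d)$, a closed set $X\supset\widetilde C\cup\widetilde D\cup\widetilde G(\widetilde D)$, and a continuous proper surjection $h:X\to\mathcal M$, called the *output map*, such that:

- **(M1)** if $\psi$ is a solution to $\widetilde{\mathcal H}$, then $h\circ\psi$ is a solution to $\mathcal H$;
- **(M2)** if $\phi$ is a solution to $\mathcal H$ and $h(z)=\phi(0,0)$, then some solution $\psi$ to $\widetilde{\mathcal H}$ from $z$ satisfies $\operatorname{dom}\psi=\operatorname{dom}\phi$ and $h\circ\psi=\phi$.

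We call $\psi$ a *lift* of $\phi$. Lifts must exist from every point above $\phi(0,0)$, so a model cannot store the future of a solution in its initial state.

Models preserve the uniform stability notions and the limit sets studied in [1].

**Proposition 3.2.** *Consider a model of $\mathcal H$ and a nonempty compact set $\mathcal A\subset\mathcal M$. Each of uniform Lyapunov stability, uniform Lagrange stability, and uniform global pre-attractivity [1, Defs. 5.1, 5.4] holds for $\mathcal A$ and $\mathcal H$ if and only if it holds for $h^{-1}(\mathcal A)$ and $\widetilde{\mathcal H}$. Moreover, the $\omega$-limit set of each solution $\psi$ satisfies $h(\Omega(\psi))=\Omega(h\circ\psi)$.*

*Proof.* The solutions to $\mathcal H$ from a set $U$ are exactly the images of the solutions to $\widetilde{\mathcal H}$ from $h^{-1}(U)$. Let $U$ range over the compact neighborhoods of $\mathcal A$. Since $h$ is proper, the sets $h^{-1}(U)$ are compact and form a neighborhood basis of $h^{-1}(\mathcal A)$ in $X$. Each compact subset of $X$ lies in one of them.

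The three properties can therefore be tested on these sets. They can also be tested on all solutions, since each solution extends to a maximal one. This proves the equivalences. For limit sets, continuity gives one inclusion and properness gives the other. ∎

The next lemma reduces the construction of models to flows.

**Lemma 3.3.** *Let $X\subset\mathbb R^d$ be closed and let $h:X\to\mathcal M$ be a continuous proper surjection. Let $\widetilde F:X\rightrightarrows\mathbb R^d$ be locally bounded, with a closed graph and nonempty convex values. Suppose that (M1) and (M2) hold on compact time intervals for*
$$\dot z\in\widetilde F(z),\ z\in X,\qquad\text{and}\qquad\dot x\in\widehat F(x),\ x\in\mathcal M.$$
*Then $\widetilde C:=h^{-1}(C)$, $\widetilde D:=h^{-1}(D)$, and $\widetilde G(z):=h^{-1}(G(h(z)))$ complete these data to a model of $\mathcal H$.*

*Proof.* The sets $\widetilde C$ and $\widetilde D$ and the graph of $\widetilde G|_{\widetilde D}$ are closed by continuity. On $\widetilde D$, the map $\widetilde G$ is locally bounded by properness and has nonempty values by surjectivity.

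Condition (M1) holds because $\widehat F=F$ on $C$. For (M2), split a solution into a finite or infinite sequence of jumps and compact intervals of flow, and lift these in order. ∎

**Example 3.4 (Planar shapes).** Configurations of four labeled points in the plane, not all equal, modulo translations, rotations, and scalings form the manifold $\mathbb{CP}^2$.

By a theorem of Thom [14], a compact smooth $n$-manifold embedded topologically in $\mathbb R^d$ has vanishing dual Stiefel–Whitney classes $\bar w_i$ for $i\ge d-n$. Since $\bar w_2(\mathbb{CP}^2)\ne0$, an embedding needs at least seven states. Covering spaces do not help, because $\mathbb{CP}^2$ is simply connected. ▲

## IV. Smooth Models with $n+1$ States

**Theorem 4.1.** *Every system on $\mathcal M$ has an $(n+1)$-dimensional model whose output map extends to a smooth submersion on a neighborhood of $X$. The pair $(X,h)$ depends only on $\mathcal M$.*

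The set $X$ consists of copies of discs in $\mathcal M$, joined by ramps. When a lift reaches the boundary of a disc, it climbs a ramp to the interior of another disc. With one extra dimension, each disc has only two sides to which ramps can be attached. The following lemma, proved in Appendix A, shows that two sides are enough.

**Lemma 4.2.** *Let $n\ge2$. There is a countable, locally finite cover of $\mathcal M$ by $n$-discs $K_v$ with the following properties.*

1. *Each $\partial K_v$ is the union of two $(n-1)$-discs $H_{(v,+)}$ and $H_{(v,-)}$, called hemispheres.*
2. *Each $e=(v,\pm)$ has a target $\theta(e)$ such that $H_e\subset\operatorname{int}K_{\theta(e)}$.*
3. *If $e\ne e'$ have the same sign and the same target, then $H_e\cap H_{e'}=\varnothing$.*

*Proof of Theorem 4.1.* If $n=1$, then $\mathcal M$ is a countable union of lines and circles. Embed it as a closed submanifold of the plane and use a tubular retraction. Now let $n\ge2$.

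*Step 1. A manifold above $\mathcal M$.* Enlarge each $K_v$ to a disc $K_v'$ that contains it in its interior, keeping the family locally finite. For $e=(v,\pm)$, choose an $n$-disc $\Delta_e$ with
$$H_e\subset\operatorname{int}\Delta_e,\qquad\Delta_e\subset\operatorname{int}K'_v\cap\operatorname{int}K_{\theta(e)}.$$
Fix an index $u$ and a sign. The hemisphere of $K_u$ with that sign, together with the hemispheres of that sign whose target is $u$, form a finite family of disjoint compact sets. Choose the $\Delta_e$ so thin that the corresponding discs are also disjoint.

Form a space $\mathcal N$ from the $0$-handles $K'_v\times[-1,1]$ and the $1$-handles $\Delta_e\times[1,2]$ as follows. For $e=(v,\pm)$, glue $(x,1)$ to $(x,\pm1)$ in the handle of $v$, and glue $(x,2)$ to $(x,\pm1)$ in the handle of $\theta(e)$. The attaching discs are disjoint, so $\mathcal N$ is an $(n+1)$-manifold with boundary.

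Prolong each $1$-handle to a column $\Delta_e\times[0,3]$. In this column, $(x,s)$ denotes $(x,\pm s)$ in the handle of $v$ when $s\le1$, and $(x,\pm(3-s))$ in the handle of $\theta(e)$ when $s\ge2$. The interiors of the columns and of the $0$-handles give a smooth structure on $\operatorname{int}\mathcal N$. In this structure, $h(x,s):=x$ is a submersion.

*Step 2. The set $X$.* Choose $\varepsilon_e>0$ so that the closed $3\varepsilon_e$-neighborhood of $H_e$ in $\mathcal M$ lies in $\operatorname{int}\Delta_e$. Define the ramp
$$\Gamma_e:=\{(x,s)\in\Delta_e\times[0,3]:\operatorname{dist}(x,H_e)\le\varepsilon_es\}.$$
Let $X\subset\operatorname{int}\mathcal N$ be the union of the ramps and the sheets $K_v\times\{0\}$. By local finiteness, $X$ is closed in $\mathcal N$ and $h|_X$ is proper. It is onto because the $K_v$ cover $\mathcal M$.

*Step 3. Lifting paths.* Let $\phi:[0,T]\to\mathcal M$ be absolutely continuous. From any point of $X$ above $\phi(0)$, apply the following rules.

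- On a sheet $K_v\times\{0\}$, follow $(\phi(t),0)$ until $\phi(t)\in\partial K_v$. The lift is then at the foot of a ramp $\Gamma_{(v,\pm)}$.
- On $\Gamma_e$, follow $(\phi(t),s(t))$ with $\dot s=|\dot\phi|/\varepsilon_e$ until $s=3$. This preserves the inequality that defines $\Gamma_e$. At $s=3$, the lift is in the interior of the sheet $\theta(e)$.

Only finitely many ramps lie above points of $\phi([0,T])$, and each full crossing of $\Gamma_e$ uses a length $3\varepsilon_e$ of $\phi$. Hence finitely many applications of the rules lift all of $\phi$. In the coordinates above, the speed of the lift is $|\dot\phi|$ on sheets and at most $(1+1/\varepsilon_e)|\dot\phi|$ on $\Gamma_e$.

*Step 4. Placing $X$ in $\mathbb R^{n+1}$.* Replace $\mathcal N$ by its orientation double cover and $X$ by its preimage. The conclusions of Steps 1–3 persist.

An orientable manifold of dimension at least three that is built, locally finitely, from $0$-handles and $1$-handles is determined up to diffeomorphism by its core graph. This follows from the disc theorem [13, Ch. 8]: on a sphere of dimension at least two, finite families of disjoint full-dimensional disc embeddings with matching orientations are ambient isotopic. Rounding corners affects only the boundary.

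The core graph of $\mathcal N$ embeds properly in $\mathbb R^{n+1}$, with vertices $(i,i^2,i^3,0,\dots,0)$ and straight edges. A thin regular neighborhood of it is an orientable handlebody with the same graph. We may therefore regard $\mathcal N$ as a closed subset of $\mathbb R^{n+1}$. Then $X$ is closed, and $h$ is a submersion on the open set $\operatorname{int}\mathcal N$.

*Step 5. The flow map.* The sheets and ramps are compact and form a locally finite family. Hence there is a continuous function $\kappa$ on $X$ such that the lifts of Step 3 satisfy $|\dot\psi|\le\kappa(\psi)|\dot\phi|$. Increase $\kappa$ so that it also bounds the norm of the pseudoinverse of $\mathrm dh_z$. Set
$$\widetilde F(z):=\{w:\ \mathrm dh_z(w)\in\widehat F(h(z)),\ |w|\le\kappa(z)\mu(h(z))\}.$$
This map is locally bounded, with a closed graph and nonempty convex values. The chain rule gives (M1) for flows, and Step 3 gives (M2). Lemma 3.3 completes the proof. ∎

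## V. Hölder Models with Three or More States

**Theorem 5.1.** *Let $d\ge3$ and $0<\alpha<\min\{1,(d-1)/n\}$. Every system on $\mathcal M$ has a $d$-dimensional model whose output map is locally $\alpha$-Hölder and whose flow map is single-valued and continuous.*

One state of the model is a clock. The other $m:=d-1$ states store infinitely many symbols at geometrically decreasing scales. New symbols arrive from arbitrarily small scales in finite time, which a continuous vector field permits because its solutions need not be unique. The flow set contains only those states whose symbols describe a solution of the given inclusion.

Put $\nu:=\max\{m,n\}$, so that $\alpha\nu<m$. Choose an integer $B\ge1$ with $\alpha\nu(B+2)<mB$. For an integer $Q\ge2$, define
$$W:=B+2,\quad\Sigma:=\{0,\dots,(25Q)^\nu\},\quad R:=WQ^B,\quad L:=\lceil|\Sigma|^{W/m}\rceil,\quad\Lambda:=8L.$$
As $Q\to\infty$, the number $\Lambda$ is comparable to $Q^{\nu W/m}$. Since $\alpha\nu W/m<B<\nu W/m$, we can fix $Q$ so that
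$$R<\Lambda,\qquad\Lambda^\alpha\le Q^B.\tag{2}$$

### A. Storing Symbols in a Flow

Each *level* $k\ge1$ has $W$ *cells* $(k,w)$, where $0\le w<W$. For $i\in\mathbb Z$, define the *window*
$$J_{k,i}:=iR^{-k}+R^{-k-1}\left[\tfrac12,\tfrac34\right]$$
and its *address* $w(i):=i\bmod W$. Windows of consecutive levels are disjoint, since those of level $k+1$ lie in $R^{-k-1}(\mathbb Z+(0,\frac12))$.

A *schedule* declares some windows *active*. It must be invariant under $t\mapsto t+1$, contain every window with address $0$, and contain a window of each level and address.

Given a schedule, each cell carries a piecewise constant, right-continuous *label* $\beta_{k,w}(t)$ in the countable set $\mathbb D:=\{iR^{-k}:i\in\mathbb Z,\ k\ge1\}$. Labels change only by the following rule. At the right endpoint of an active window $J_{k,i}$, the cell $(k,w(i))$ passes its old label to the cell $(k+1,0)$ and receives the label $iR^{-k}$. This defines all labels by induction on $k$, and
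$$\beta_{k,w}(t)<t,\qquad\beta_{k,w}(t+1)=\beta_{k,w}(t)+1.\tag{3}$$

The rule *exchanges* the labels of the two cells. Indeed, $W$ divides $R$, so the preceding change of $(k+1,0)$ occurred at the end of $J_{k+1,iR}$ and gave it the label $iR^{-k}$.

An *input* is an element $a$ of the compact product space $\Sigma^{\mathbb D}$. The *content* of level $k$ at time $t$ is
$$b_k(t,a):=\big(a(\beta_{k,w}(t))\big)_{0\le w<W}\in\Sigma^W.$$
The next lemma, proved in Appendix B, encodes all contents in a single moving point.

**Lemma 5.2.** *For each schedule, there is a map $Z:\mathbb R\times\Sigma^{\mathbb D}\to[0,\infty)^m$ such that:*

- **(Z1)** *$Z$ and $\partial_tZ$ are continuous and bounded, $Z(t,0)=0$, and $Z(t+1,a)=Z(t,a(\cdot+1))$;*
- **(Z2)** *for fixed $t$, both $Z(t,a)$ and $\partial_tZ(t,a)$ depend only on the contents $(b_k(t,a))_{k\ge1}$;*
- **(Z3)** *if $|Z(t,a)-Z(t,a')|<\Lambda^{-k-1}/4$, then $b_l(t,a)=b_l(t,a')$ for all $l\le k$.*

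### B. Recording a Solution

Let $F_0:=\widehat F/\mu$, so that solutions of $\dot\xi\in F_0(\xi)$ have speed at most one. Equip the compact space $\mathcal M^+:=\mathcal M\cup\{\infty\}$ with the chordal metric
$$\varrho(x,x'):=\frac{|x-x'|}{\sqrt{(1+|x|^2)(1+|x'|^2)}},\qquad\varrho(x,\infty):=\frac1{\sqrt{1+|x|^2}}.$$
Let $\Xi$ consist of all solutions $\xi:\mathbb R\to\mathcal M$ of this inclusion, together with the constant path at $\infty$.

We use two standard facts about upper semicontinuous, convex-valued inclusions tangent to $\mathcal M$: local solutions exist, and locally uniform limits of solutions are solutions [2, Ch. 6], [1, Prop. 4.2, Thm. 4.6]. Apply them to $\pm F_0$. Because speeds are bounded and $\mathcal M$ is closed, every point and every compact solution segment extends to an element of $\Xi$.

By the Arzelà–Ascoli theorem, $\Xi$ is compact for locally uniform convergence in $\varrho$. Here the speed bound ensures that a limit equal to $\infty$ at one time equals $\infty$ at all times.

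We record two kinds of information about $\xi\in\Xi$. *Colors* locate its current position efficiently. *Snapshots* retain earlier positions accurately enough to enforce the inclusion.

*Colors.* Choose increasing compact sets $\mathcal M_j$, $j\ge1$, possibly empty at first, whose interiors cover $\mathcal M$. Let them grow so slowly that, for $x\in\mathcal M_j$, the projection $\mathrm{pr}_x$ shrinks distances by a factor of at most two on $\mathcal M\cap(x+6Q^{1-j}\mathbb B)$.

Take a maximal $Q^{-j}$-separated subset of $\mathcal M_j$. A volume comparison in $\mathrm T_x\mathcal M$ shows that at most $(24Q+1)^n$ of its points lie within $6Q^{1-j}$ of any one of them. We can therefore color these points greedily by $\Sigma\setminus\{0\}$ so that distinct points of equal color are more than $6Q^{1-j}$ apart.

For $c\ne0$, let $S_{j,c}$ be the union of the closed $Q^{-j}$-balls in $\mathcal M$ around the points of color $c$. Put $S_{j,0}:=\mathcal M^+\setminus\operatorname{int}\mathcal M_j$. These closed sets cover $\mathcal M^+$, and
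$$x,x'\in S_{j,c}\cap\operatorname{int}\mathcal M_j,\quad|x-x'|\le4Q^{1-j}\quad\Longrightarrow\quad|x-x'|\le2Q^{-j}.\tag{4}$$
Indeed, the two centers are within $6Q^{1-j}$ of each other, so they coincide.

*Snapshots.* For $N\ge2$, let $\tau_N:=1/(2N)$. Cover $\mathcal M^+$ by finitely many closed sets $E_{N,u}$ of $\varrho$-diameter at most $\tau_N/N$. Index them by words $u\in\Sigma^{\ell_N}$, allowing empty sets, so that only $E_{N,0}$ contains $\infty$.

Assign distinct levels $k=k(N,\sigma,l)$ to the triples with $\sigma\in\{0,1\}$ and $1\le l\le\ell_N$, so that
$$(W+1)R^{-k}\le\tau_N/N.\tag{5}$$
For $s\in(2\mathbb Z+\sigma)\tau_N$, let $J(N,s,l)$ be the first window $J_{k,i}$ of that level with address $W-1$ and $iR^{-k}\ge s$. By (5), different times $s$ give different windows.

At the assigned levels, these are the only active windows with address $W-1$. All windows with other addresses, and all windows of unassigned levels, are active. This is a schedule, and we let $Z$ be its map from Lemma 5.2.

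**Definition 5.3 (Admissible pair).** A pair $(\xi,a)\in\Xi\times\Sigma^{\mathbb D}$ is *admissible* if:

- **(R1)** $\xi(s)\in S_{(k-1)B+w(i),\,a(s)}$ whenever $s=iR^{-k}$ and $1\le w(i)\le B$;
- **(R2)** $\xi(s)\in E_{N,u}$ for all $N\ge2$ and $s\in\tau_N\mathbb Z$, where $u_l:=a(iR^{-k})$ and $J_{k,i}=J(N,s,l)$;
- **(R3)** all entries of $a$ not used in (R1) or (R2) are zero.

A number $iR^{-k}$ with $w(i)\ne0$ determines $(k,i)$, since $W$ divides $R$. Thus different conditions in (R1) and (R2) use different entries of $a$, and every $\xi$ has an admissible input. Admissible pairs form a compact set that is invariant under integer time shifts.

A condition on $\xi(s)$ uses only entries of $a$ at times at least $s$. Choosing new entries for the conditions with $s>t_0$ gives the first of two properties that we need.

- **(Causality)** If $(\xi,a)$ is admissible and $\xi'\in\Xi$ agrees with $\xi$ up to time $t_0$, then some admissible pair $(\xi',a')$ has $a'=a$ up to time $t_0$.

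By (5), the window $J(N,s,l)$ ends before $s+\tau_N/N$. The next active window for the same cell ends after $s+2\tau_N$. This gives the second property.

- **(Retention)** For $s\in(2\mathbb Z+\sigma)\tau_N$, the cells $(k(N,\sigma,l),W-1)$ hold the word $u$ of (R2) throughout $[s+\tau_N/N,\ s+2\tau_N]$.

### C. Proof of Theorem 5.1

*Step 1. The model.* Let $Y\subset(\mathbb R/\mathbb Z)\times\mathbb R^m$ be the compact set of points $(t,Z(t,a))$ with $(\xi,a)$ admissible. We call $(\xi,a)$ a *witness* of this point. By shift invariance, a witness exists for each real representative of $t$.

Suppose that $(\xi,a)$ and $(\xi',a')$ witness the same point at time $t$. By (Z3), all their contents at $t$ agree. For each $N$, the retention intervals cover $\mathbb R$, so $\xi(s)$ and $\xi'(s)$ lie in a common set $E_{N,u}$ for some $s\in[t-2\tau_N,t]$. Hence $\varrho(\xi(t),\xi'(t))\le5\tau_N$ for all $N$, and $\xi(t)=\xi'(t)$.

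Together with (Z2), this shows that
$$g(t,Z(t,a)):=\xi(t),\qquad f(t,Z(t,a)):=(1,\partial_tZ(t,a))$$
are well defined on $Y$. They are continuous, because $Y$ is a quotient of the compact space of triples $(t,\xi,a)$ with $t\in[0,1]$ and $(\xi,a)$ admissible.

The map $g:Y\to\mathcal M^+$ is onto. The only input admissible for $\xi\equiv\infty$ is zero, so $g^{-1}(\infty)=(\mathbb R/\mathbb Z)\times\{0\}$. Put $Y_0:=g^{-1}(\mathcal M)$ and $y^*:=y/|y|^2$, and define
$$\Theta(t,y):=\big((1+y_1^*)\cos2\pi t,\ (1+y_1^*)\sin2\pi t,\ y_2^*,\dots,y_m^*\big).$$
On $Y_0$ we have $y\ne0$ and $y_1\ge0$, so $\Theta$ is a diffeomorphism from a neighborhood of $Y_0$ onto an open subset of $\mathbb R^d$. The set $X:=\Theta(Y_0)$ is closed, because $Y$ is compact and $|\Theta(t,y)|\ge1/|y|$ on $Y_0$.

The map $h:=g\circ\Theta^{-1}$ is a continuous proper surjection onto $\mathcal M$. Let $\widetilde F$ be the image under $\Theta$ of the continuous vector field $(\mu\circ g)f$. We check the remaining properties on $Y_0$.

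*Step 2. Hölder continuity.* Fix $q\in Y_0$. Choose $k_0\ge1$ so that the closed ball of radius two about $g(q)$ in $\mathcal M$ lies in $\operatorname{int}\mathcal M_{k_0B}$. Choose a neighborhood $U$ of $q$ on which $|g-g(q)|\le Q^{-k_0B}$.

Take $(t,y),(t,y')\in U$, with witnesses $(\xi,a),(\xi',a')$ and outputs $x,x'$. Suppose that $|y-y'|<\Lambda^{-k-1}/4$ for some $k>k_0$. We claim that
$$|x-x'|\le3Q^{-j}\qquad\text{for }k_0B\le j\le kB.\tag{6}$$
This holds for $j=k_0B$ by the choice of $U$.

For the inductive step, write $j=(l-1)B+w$ with $k_0<l\le k$ and $1\le w\le B$. Since $l\ge2$ and $W\ge3$, the label $s:=\beta_{l,w}(t)$ satisfies
$$0<t-s\le(W+1)R^{-l}\le Q^{-j}/2.$$
By (Z3), $a(s)=a'(s)$. By (R1), the points $\xi(s)$ and $\xi'(s)$ lie in a common set $S_{j,c}$. Both lie in $\operatorname{int}\mathcal M_j$, at distance at most $3Q^{1-j}+Q^{-j}$ from each other. Then (4) reduces this distance to $2Q^{-j}$, and the speed bound gives (6).

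By (2) and (6), $|x-x'|\le3\Lambda^{-\alpha k}$. For $y\ne y'$, take the largest permitted $k$. Then $|y-y'|\ge\Lambda^{-k-2}/4$, and so
$$|x-x'|\le3(4\Lambda^2)^\alpha|y-y'|^\alpha.$$

For nearby points with different clock values $t$ and $t'$, first move one point along its witness to the clock value of the other. This changes $y$ by $O(|t-t'|)$ and the output by at most $|t-t'|$. Hence $g$ is $\alpha$-Hölder near $q$.

*Step 3. Every solution lifts.* Let $\phi:[0,T]\to\mathcal M$ solve $\dot\phi\in\widehat F(\phi)$. Let $(\xi,a)$ witness a point $(t_0,y_0)$ above $\phi(0)$, and put
$$t(r):=t_0+\int_0^r\mu(\phi(r'))\,dr'.$$
There is a path $\xi'\in\Xi$ that agrees with $\xi$ up to $t_0$ and satisfies $\xi'(t(r))=\phi(r)$. Choose $a'$ by causality. By (3) and (Z2), $Z(t_0,a')=y_0$. Thus $r\mapsto(t(r),Z(t(r),a'))$ is an integral curve of $(\mu\circ g)f$ in $Y_0$ that starts at $(t_0,y_0)$ and has output $\phi$.

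*Step 4. Every integral curve projects to a solution.* Reparametrize an integral curve in $Y_0$, on a compact interval, by its clock. Write it as $(t,y(t))$. It suffices to show that the continuous path $x(t):=g(t,y(t))$ solves $\dot x\in F_0(x)$.

We first show that the word stored by $(t,y(t))$ is constant on each retention interval. Let $(\xi,a)$ be a witness at a time $t_*$ in that interval. Then $y(t)-Z(t,a)\to0$ as $t\to t_*$. By (Z3), any witness at a nearby time $t$ has the same contents as $a$ in the finitely many relevant cells. By retention, the word is locally constant on the interval, hence constant.

Write $\tau:=\tau_N$ and $t_i:=i\tau+\tau/N$, and let $\xi_i$ be the path of a witness at $t_i$. Both $t_i$ and $t_{i+1}$ belong to the retention interval of $s=i\tau$. Therefore
$$\varrho\big(\xi_i(i\tau),\xi_{i+1}(i\tau)\big)\le\tau/N.$$
These points lie in a fixed bounded set, on which $\varrho$ is comparable to the Euclidean distance. The speed bound then gives $|x(t_i)-\xi_{i+1}(t_i)|\le c\tau/N$, with $c$ independent of $i$ and $N$. Consequently,
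$$x(t_{i+1})-x(t_i)\in\int_{t_i}^{t_{i+1}}\dot\xi_{i+1}(t)\,dt+\frac{c\tau}N\,\mathbb B.\tag{7}$$

Fix $t'<t''$, and let $K$ be a compact convex set that contains the values of $F_0$ on a neighborhood of $x([t',t''])$. For large $N$, the integral in (7) belongs to $\tau K$ whenever $[t_i,t_{i+1}]\subset[t',t'']$. Summing over these intervals and letting $N\to\infty$ yields
$$x(t'')-x(t')\in(t''-t')K.$$
The choice $K=\mathbb B$ shows that $x$ is Lipschitz. For any $\varepsilon>0$ and $t''$ close to $t'$, upper semicontinuity permits $K=F_0(x(t'))+\varepsilon\mathbb B$. Hence $\dot x\in F_0(x)$ almost everywhere.

Lemma 3.3 now provides the model. ∎

By Proposition 3.2, uniform global pre-asymptotic stability of a compact set, for any system on any manifold, is thus equivalent to the same property for a system in $\mathbb R^3$.

## VI. Lower Bounds

The Hölder bounds rest on the fact that moving solutions must cross a hyperplane.

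**Lemma 6.1.** *Consider a model and a point $z_0\in\widetilde C$ with $0\notin\widetilde F(z_0)$. For every sufficiently small $T>0$, there are a hyperplane $P$ and a time $T_0\in(0,T]$ such that every solution flowing from $z_0$ on $[0,T]$ meets $P$ at some time in $[T_0,T]$.*

*Proof.* Separation and upper semicontinuity give a linear functional $\ell$ and a constant $c\ge1$ such that $1\le\ell(w)\le c$ and $|w|\le c$ for all $w\in\widetilde F(z)$ with $z\in\widetilde C$ near $z_0$. For small $T$, solutions remain in this neighborhood. Take $P:=\{z:\ell(z-z_0)=T\}$ and $T_0:=T/c$. ∎

We use three systems, each with $D=\varnothing$.

- In $\mathcal H_{\rm ball}$, the flow set is $\mathcal M$ and $F(x)$ is the closed unit ball of $\mathrm T_x\mathcal M$.
- In $\mathcal H_{\rm drift}$, the flow set is a closed coordinate ball centered at zero, and $F=(2,0,\dots,0)+\mathbb B$ in these coordinates.
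- In $\mathcal H_{\rm torus}$, defined for $n\ge3$, the flow set is a smoothly embedded two-torus and $F$ generates an irrational linear flow on it.

**Theorem 6.2.** *Let $0<\alpha\le1$. The following hold for $d$-dimensional models.*

- **(a)** *If $\mathcal M$ is compact, a model of $\mathcal H_{\rm ball}$ with a $C^1$ output map has $d\ge n+1$.*
- **(b)** *A model of $\mathcal H_{\rm ball}$ with a single-valued flow map and a locally $\alpha$-Hölder output map has $d\ge1+\alpha n$ and $\alpha<1$.*
- **(c)** *A model of $\mathcal H_{\rm drift}$ with a locally $\alpha$-Hölder output map has $d\ge1+\alpha(n-1)$.*
- **(d)** *Every model of $\mathcal H_{\rm torus}$ has $d\ge3$.*

*Proof.* (a) Take $z\in X$ and $v\in\mathrm T_{h(z)}\mathcal M$ with $|v|<1$. Lift, from $z$, a smooth solution with initial velocity $v$. The lift is Lipschitz near time zero, so its difference quotients have a cluster point $w$, and $\mathrm dh_z(w)=v$. Thus $\mathrm dh_z$ is onto and $d\ge n$.

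Suppose that $d=n$. The extension of $h$ then maps an open neighborhood $V$ of $z$ diffeomorphically onto a coordinate ball centered at $h(z)$. Each radial path $\phi$ in this ball, traversed slowly, has a lift from $z$. The set of times at which this lift equals $(h|_V)^{-1}\circ\phi$ is nonempty, closed, and open. Hence $V\subset X$. So $X$ is a nonempty, open, compact subset of $\mathbb R^n$, which is impossible.

(b) Since nonconstant solutions lift, some $z_0\in\widetilde C$ has $\widetilde F(z_0)\ne0$. Apply Lemma 6.1. For every $x$ near $h(z_0)$, some solution goes from $h(z_0)$ to $x$ before time $T_0$ and rests there until time $T$. Its lift meets $P$ while the output equals $x$. Therefore $h(X\cap P)$ has nonempty interior, and comparing Hausdorff dimensions gives $n\le(d-1)/\alpha$.

A single-valued flow map is continuous on $\widetilde C$ by the basic conditions. Any two solutions flowing from $z_0$ are therefore $o(t)$ apart as $t\to0$. If $\alpha=1$, their outputs are also $o(t)$ apart. This fails for the lifts of a constant solution and a solution with nonzero initial velocity.

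(c) Take $z_0$ above the center of the coordinate ball. Flowing solutions lift from $z_0$, so $z_0\in\widetilde C$. Also, $0\notin\widetilde F(z_0)$, since otherwise (M1) would give a constant flowing solution of $\mathcal H_{\rm drift}$.

Apply Lemma 6.1 to the lifts of $t\mapsto tv$, for $v\in F(0)$. In coordinates, $h(X\cap P)$ contains a positive multiple of every such $v$. Radial projection is locally Lipschitz away from zero, and it sends these points onto a subset of $\mathbb S^{n-1}$ with nonempty interior. Hence $n-1\le(d-1)/\alpha$.

(d) Suppose that $d\le2$. Adding a zero coordinate if necessary, assume that $d=2$. Extend $\widetilde F|_{\widetilde C}$ to the plane by (1). A complete solution of $\mathcal H_{\rm torus}$ has a lift $\psi$, which is bounded because $h$ is proper.

We use the Poincaré–Bendixson theorem for planar upper semicontinuous inclusions with nonempty compact convex values [15, §13]. It states that the $\omega$-limit set of a bounded forward trajectory contains an equilibrium or a periodic orbit. Since $\Omega(\psi)\subset\widetilde C$, either one is a solution of the model. By (M1), its output is a constant or periodic solution of the irrational flow, which has none. ∎

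Combining the upper and lower bounds gives the worst-case number of states.

**Corollary 6.3.** *Let $n\ge3$. For $0<\alpha<1$, put $d_\alpha:=\max\{3,\lfloor\alpha n\rfloor+2\}$. The least $d$ for which every system on $\mathcal M$ has a $d$-dimensional model of the indicated kind is as follows.*

| Output map | Flow map | Condition | Least $d$ |
|---|---|---|---|
| continuous | arbitrary or single-valued | none | $3$ |
| locally $\alpha$-Hölder | single-valued | $\alpha n\notin\mathbb Z$ | $d_\alpha$ |
| locally $\alpha$-Hölder | arbitrary | none | $d_\alpha-1$ or $d_\alpha$ |
| locally Lipschitz | arbitrary | none | $n$ or $n+1$ |
| $C^1$ or smooth | arbitrary | $\mathcal M$ compact | $n+1$ |

*Proof.* Theorems 4.1 and 5.1 give the upper bounds, and Theorem 6.2 gives the lower bounds. For the third row, note that $1+\alpha(n-1)>\alpha n$. ∎

**Remark 6.4 (Unique lifts).** The savings depend on allowing nonunique lifts. Let $\mathcal M$ be compact, with $C=\varnothing$, $D=\mathcal M$, and $G\equiv\mathcal M$. If the lifts in (M2) are unique, then $h$ maps each compact set $\widetilde G(z)$, $z\in X$, bijectively onto $\mathcal M$. Hence $\mathcal M$ embeds topologically in $\mathbb R^d$. For $\mathcal M=\mathbb{RP}^n$ with $n\ge2$ a power of two, $\bar w_{n-1}\ne0$, and Thom's criterion forces $d\ge2n$. ◆

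**Example 6.5 (Planar shapes, revisited).** An embedding of $\mathbb{CP}^2$ needs at least seven states. Every system on $\mathbb{CP}^2$ has a model with five states and a smooth output map, and $\mathcal H_{\rm ball}$ needs all five. Four states suffice for each Hölder exponent below $3/4$, and three suffice for each exponent below $1/2$. For $\mathcal H_{\rm ball}$ and single-valued flow maps, neither threshold can be raised. ▲

## VII. Conclusion

On a compact manifold, the intrinsic description of [1] saves exactly one state, in the worst case, over Euclidean models with a smooth output map. With a Hölder output map, about $\alpha n$ Euclidean states are necessary and sufficient, down to a minimum of three when $n\ge3$. The constructions rely on nonunique lifts, and we make no claim about their numerical usefulness.

Three questions remain open: (i) whether the exponent $\alpha=(d-1)/n<1$ is attained with single-valued flow maps; (ii) when set-valued flow maps save the one state left undecided in Corollary 6.3; and (iii) whether $n$ states always suffice with a locally Lipschitz output map when $n\ge3$.

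## Appendix A. Proof of Lemma 4.2

Choose countably many smooth charts $\varphi_i:U_i\to\mathbb R^n$, each onto, such that the $U_i$ are precompact and locally finite and the sets $O_i:=\varphi_i^{-1}(\operatorname{int}\mathbb B)$ cover $\mathcal M$. For each $i$, we build a finite binary tree of discs whose root is $\varphi_i^{-1}(3\mathbb B)$.

Work in the chart $\varphi_i$. Given a smooth compact convex body, cut it by a hyperplane perpendicular to a coordinate axis, at the midpoint of its range in that coordinate. The hyperplane passes through an interior point. Radial projection from that point shows that it divides the boundary into two smooth discs, which we take as the hemispheres.

Enclose each half of the body in the interior of a smooth convex body contained in the $\varepsilon$-neighborhood of that half. These two bodies are the children, and each is the target of the corresponding hemisphere.

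Repeat this operation, cycling through the $n$ axes. After $np$ generations, all coordinate widths are at most $6\cdot2^{-p}+2np\varepsilon$. Take $p$ large and then $\varepsilon$ small. All bodies then lie in $4\mathbb B$. By the Lebesgue number lemma, each body of the last generation corresponds to a subset of some $O_{i'}$.

Replace each body of the last generation by a *leaf* $\varphi_{i'}^{-1}(r\mathbb B)$ with $r\in(1,2)$, using different radii for different leaves. The leaf still contains its incoming hemisphere in its interior. Divide its boundary into two standard hemispheres, and give both the root of chart $i'$ as their target.

Properties 1 and 2 now hold. A disc that is not a root is the target of exactly one hemisphere. Hemispheres of equal sign that target the same root lie on distinct concentric spheres. This proves property 3.

Finally, each tree is finite, and each $U_{i'}$ meets only finitely many $U_i$. Thus only finitely many discs are drawn in each chart, and the family is locally finite. The roots already cover $\mathcal M$. ∎

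## Appendix B. Proof of Lemma 5.2

*Step 1. One exchange.* Choose an injection $p:\Sigma^W\to\{0,\dots,L-1\}^m$ with $p(0)=0$. Represent a pair of contents $(b,b')$ by the lattice point $\Lambda p(b)+p(b')$. These points are distinct, and none equals $(\Lambda L-1)\mathbf 1$, where $\mathbf 1:=(1,\dots,1)$.

For an address $w$, let $(b_+,b'_+)$ be the result of exchanging entry $w$ of $b$ with entry $0$ of $b'$. We construct smooth paths
$$\gamma_{w,b,b'}:[0,1]\to[0,\Lambda L]^m$$
from the point of $(b,b')$ to the point of $(b_+,b'_+)$. They are constant near both ends, and $\gamma_{w,0,0}=0$. For fixed $w$, distinct paths are at least $1/2$ apart in the maximum norm at every time.

To construct them, move one point at a time to a vacant lattice point. First translate it by $\frac12\mathbf 1$, then move it along coordinate directions in the shifted lattice, and finally translate it by $-\frac12\mathbf 1$. During the two translations, it stays at least $1/2$ from all other occupied points. During the middle part, at least one coordinate belongs to $\frac12+\mathbb Z$, because $m\ge2$, so the same bound holds.

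The exchange is a product of disjoint transpositions of pairs. Each transposition takes three such moves, with $(\Lambda L-1)\mathbf 1$ as a temporary position. Fixed pairs do not move. Pausing smoothly at each corner makes the paths smooth.

*Step 2. Definition of $Z$.* Outside the active windows of levels $k-1$ and $k$, put
$$Z_k(t,a):=\Lambda^{-k}p(b_k(t,a)).$$
Inside an active window $J_{k,i}$, let $s\in[0,1]$ be its affine parameter, and let $b,b'$ be the contents of levels $k,k+1$ before the exchange. Put
$$Z_{k+1}:=\Lambda^{-k-1}\big((1-\chi(s))p(b')+\chi(s)p(b'_+)\big),\qquad Z_k:=\Lambda^{-k-1}\gamma_{w(i),b,b'}(s)-Z_{k+1},$$
where $\chi$ is a fixed smooth function equal to $0$ near $0$ and to $1$ near $1$. These definitions are consistent because windows of consecutive levels are disjoint.

Each $Z_k$ is smooth in $t$. On bounded time intervals, it depends on finitely many entries of $a$. For some constant $c$,
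$$|Z_k|\le c\Lambda^{-k},\qquad|\partial_tZ_k|\le c(R/\Lambda)^k.$$
By (2), the series $Z:=\sum_{k\ge1}Z_k$ converges uniformly, together with its time derivative. With (3), this proves (Z1). Property (Z2) follows from the formulas, since both terms involved in an exchange are constant near its right endpoint.

*Step 3. Separation.* Fix $t$. Group levels $k$ and $k+1$ into a block if $t$ lies in the interior of an active window of level $k$. Each remaining level is a block by itself. This partition does not depend on $a$.

A block beginning at level $k$ contributes to $Z$ a vector in $[0,L\Lambda^{-k}]^m$. In particular, $Z$ takes values in $[0,\infty)^m$.

Suppose that the contents for $a$ and $a'$ differ at some level $l\le k$. The first block in which they differ ends at a level $k'\le k+1$. Its two contributions are at least $\Lambda^{-k'}/2$ apart in the maximum norm. For either input, the sum over all later blocks belongs to
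$$[0,\,2L\Lambda^{-k'-1}]^m=[0,\,\Lambda^{-k'}/4]^m.$$
Hence $|Z(t,a)-Z(t,a')|\ge\Lambda^{-k'}/4\ge\Lambda^{-k-1}/4$, which proves (Z3). ∎
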